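# REORDERING THE PROPOSALS OF THE INDEPENDENT METROPOLIS-HASTINGS ALGORITHM

Claude

*Autonomous unpublished manuscript*

*Abstract:* The Independent Metropolis-Hastings (IMH) algorithm can be rerun on the same $n$ proposals in another order, with no new evaluation of the target. We ask which orders should be used when the chain starts from the target $\Pi$, each proposal keeps its uniform variable, and the integrand $f$ is square integrable. We find an exact formula for the covariance of two runs. It shows that, among orders chosen without looking at the data, the reversed order is the least correlated with the original one, for every $n$, target, proposal distribution and integrand. Two runs therefore give at least half of the improvement given by all $n!$ orders. When the asymptotic variance $\sigma^2$ is finite, $k$ such orders give at best a fraction $1-1/k$ of that improvement in the limit. We then show that the order may depend on the ratios of the weights to the uniforms without creating any bias. One run in a suitably sorted order has asymptotic variance at most $(9/16)(\sigma^2+\mathrm{Var}_\Pi f)$, and no single order of this type goes below $(1/2)(\sigma^2+\mathrm{Var}_\Pi f)$.

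*Key words and phrases:* Antithetic variables, Metropolis-Hastings algorithm, permutations, symmetry, variance reduction.

## 1. Introduction

Let $\Pi$ and $Q$ be probability measures on a space $\mathcal X$, and suppose that $\Pi$ has a density $\omega$ with respect to $Q$. The IMH algorithm with target $\Pi$ is driven by independent pairs $(U_i,Y_i)$, $i=1,\ldots,n$, where $U_i\sim\mathcal U(0,1)$ and $Y_i\sim Q$ are independent. Call $V_i=\omega(Y_i)/U_i$ the *threshold* of the $i$th proposal. The usual acceptance rule then reads $X_i=\phi_i(X_{i-1})$, where

$$\phi_i(x)=Y_i\ \text{ if }\omega(x)\le V_i,\qquad \phi_i(x)=x\ \text{ otherwise}.$$

The integral $\Pi(f)$ is estimated by $\hat\mu_0=\sum_{t=1}^n f(X_t)/n$. We assume throughout that $f\in L^2(\Pi)$ and that $X_0\sim\Pi$, independently of the pairs.

This paper concerns the order in which the pairs are used. For $s$ in the group $\mathcal S$ of permutations of $\{1,\ldots,n\}$, put

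$$X_0^s=X_0,\qquad X^s_t=\phi_{s(t)}(X^s_{t-1}),\qquad \tilde\mu(s)=\frac1n\sum_{t=1}^n f(X_t^s).$$

Atchadé and Perron (2005, Section 3.1) observed that, by Jensen's inequality, $\pi\tilde\mu=\sum_s\pi(s)\tilde\mu(s)$ is at least as good as $\hat\mu_0$ for any distribution $\pi$ on $\mathcal S$. As $n!$ runs are too many, they averaged over the $n$ cyclic shifts. Jensen's inequality does not tell us which permutations are worth running, or whether the order may be chosen after the proposals have been seen. We take up both questions.

Our first result is that the best second run is always the same. If $\bar s(t)=s(n+1-t)$ denotes the reversal of $s$, then for all fixed permutations $s$ and $s'$,

$$\mathbb C\mathrm{ov}(\tilde\mu(s),\tilde\mu(s'))\ge \mathbb C\mathrm{ov}(\tilde\mu(s),\tilde\mu(\bar s)),$$

whatever $n$, $\Pi$, $Q$ and $f$ may be. When $\sigma^2=\lim n\mathbb V\mathrm{ar}(\hat\mu_0)$ is finite, we deduce that the least asymptotic variance available from $k$ fixed permutations is $\gamma+(\sigma^2-\gamma)/k$. Here $\gamma$ is the asymptotic variance of the average over all of $\mathcal S$, and we compute it. We characterize the sets of permutations that reach this value. The cyclic shifts give no improvement in the limit.

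Our second result starts from the remark that each $X_t^s$ still has distribution $\Pi$ when $s$ is an arbitrary function of $V_1,\ldots,V_n$. We use this freedom to spread the large thresholds evenly over time, at the cost of one sort. For $n$ a power of two, the resulting single run is never worse than $\hat\mu_0$. If $\sigma^2<\infty$, its asymptotic variance is within a factor $9/8$ of that of any single order based on the thresholds, and is the smallest possible when $\omega\le2$. It can be below the bound for $k$ fixed permutations for every $k$.

Averaging over orders goes back to Perron (1999), following the Rao-Blackwellization of Casella and Robert (1996). The work closest to ours is Jacob, Robert and Smith (2011). They compare five families of permutations by simulation, drawing new uniforms for each run, and find little gain from cyclic shifts. One of their families pairs each permutation with its reversal, an idea they credit to Art Owen. They prove no optimality result. Craiu and Meng (2005) study antithetic chains obtained by transforming the driving variables rather than permuting them. The thresholds are the priorities of Duffield, Lund and Thorup (2007). Shin, Pang and Jun (2026) and Kurennoy, Yarullin and Reid (2026) show that the proposal with the largest threshold has the law of the last state of an IMH chain started from $Q$. Their results concern the law of one state, whereas we need the joint behavior of two whole runs.

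Section 2 contains the covariance formula and its consequences for fixed permutations. Section 3 treats orders that depend on the thresholds and ends with two examples. All proofs are collected in Section 4.

## 2. Variance Reduction with Fixed Permutations

### 2.1. The covariance of two runs

Write $V=(V_1,\ldots,V_n)$ and $V^*=\max_{1\le i\le n}V_i$. A distribution $\pi$ on $\mathcal S$ is called a *design*. A permutation or a design is *fixed* if it is not random, and *adaptive* if it is a measurable function of $V$. Fixed ones are a special case of adaptive ones. Let $H(v)=\Pi(\omega\le v)$ for $0\le v\le\infty$, and let $\Pi_v=\Pi(\,\cdot\mid\omega\le v)$ when $H(v)>0$.

**Lemma 2.1.**

(i) *The law of $V_i$ has density $H(v)/v^2$ on $(0,\infty)$ and, given $V_i=v>0$, $Y_i\sim\Pi_v$.*

(ii) *If $X_0\sim\Pi$ and $s$ is adaptive then, given $V$, each $X_t^s$ has distribution $\Pi$. In particular, $\mathbb E(\pi\tilde\mu\mid V)=\Pi(f)$ for every adaptive design.*

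*Proof.* Deferred to Section 4.

The conditional law in (i) is also in Shin, Pang and Jun (2026, Proposition 1). It means that a step with threshold $v$ has transition operator

$$P_vg(x)=\Pi_v(g)\ \text{ if }\omega(x)\le v,\qquad P_vg(x)=g(x)\ \text{ otherwise}.$$

Here $P_v=I$ if $H(v)=0$, and $P_\infty g=\Pi(g)$. These operators are conditional expectations under $\Pi$, so they are orthogonal projections of $L^2(\Pi)$. They satisfy

$$P_uP_v=P_{\max(u,v)},\qquad \langle g,(I-P_v)g'\rangle=H(v)\,\mathrm{Cov}_{\Pi_v}(g,g').\tag{2.1}$$

Thus $v\mapsto H(v)\mathrm{Var}_{\Pi_v}(f)$, taken to be zero when $H(v)=0$, is nondecreasing. By dominated convergence it is right-continuous and goes from $0$ to $\mathrm{Var}_\Pi f$. It is the distribution function of a finite measure $m$ on $(0,\infty)$, with

$$m((u,v])=\langle f,(P_u-P_v)f\rangle,\qquad 0\le u<v\le\infty .$$

Note that $H>0$ $m$-almost everywhere.

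Set $V_0=\infty$ and $s(0)=0$. For a level $a>0$, let $L_t^s(a)$ be the last of the indices $s(0),\ldots,s(t)$ whose threshold is at least $a$. Define

$$G_i^s(a)=\#\{t\in\{1,\ldots,n\}:L_t^s(a)=i\},\qquad i=0,\ldots,n.$$

In words, we cut $\{1,\ldots,n\}$ just before each time at which the threshold is at least $a$, and $G_i^s(a)$ is the length of the piece led by $i$. We have $\sum_iG_i^s(a)=n$, and $G_i^s(a)=0$ if $V_i<a$. Finally, let $\theta_0(s,s')=1$ and, for $i\ge1$ with $V_i>0$,

$$\theta_i(s,s')=\frac{\mathbb P(\text{both runs accept }Y_i\mid V)}{H(V_i)}.$$

Terms with $V_i=0$ are read as zero below.

**Theorem 2.1.** *Let $X_0\sim\Pi$ and $f\in L^2(\Pi)$, and let $s$ and $s'$ be adaptive. Almost surely,*

$$n^2\,\mathbb C\mathrm{ov}(\tilde\mu(s),\tilde\mu(s')\mid V)=\int\sum_{i=0}^n\theta_i(s,s')\,G_i^s(a)\,G_i^{s'}(a)\,m(da).\tag{2.2}$$

*Moreover, for $i\ge1$ with $V_i>0$,*

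$$\frac{H(V_i)}{H(V^*)}=\theta_i(s,\bar s)\le\theta_i(s,s')\le\theta_i(s,s)=1.\tag{2.3}$$

*Proof.* Deferred to Section 4.

Every term in (2.2) is nonnegative, and $f$ enters only through $m$. A comparison of two orders that holds at each level $a$ therefore holds for all $f$ at once.

### 2.2. Application to the reversed order

For fixed $s$, the number $c_n=\mathbb C\mathrm{ov}(\tilde\mu(s),\tilde\mu(\bar s))$ does not depend on $s$. Write $|\pi|^2=\sum_s\pi(s)^2$.

**Theorem 2.2.** *Let $X_0\sim\Pi$ and $f\in L^2(\Pi)$. For every $n$ and all fixed $s,s'\in\mathcal S$,*

$$\mathbb C\mathrm{ov}(\tilde\mu(s),\tilde\mu(s'))\ge c_n\ge0 .$$

*Consequently, every fixed design satisfies*

$$\mathbb V\mathrm{ar}(\pi\tilde\mu)\ge c_n+|\pi|^2\{\mathbb V\mathrm{ar}(\hat\mu_0)-c_n\}.\tag{2.4}$$

**Corollary 2.1.** *In the same setting, let $\hat\mu_{\rm rev}$ be the average of $\hat\mu_0$ and of the estimator obtained from the reversed order. If a fixed design $\pi$ is carried by $k$ permutations, then*

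$$\mathbb V\mathrm{ar}(\hat\mu_0)-\mathbb V\mathrm{ar}(\pi\tilde\mu)\le2\Big(1-\frac1k\Big)\{\mathbb V\mathrm{ar}(\hat\mu_0)-\mathbb V\mathrm{ar}(\hat\mu_{\rm rev})\}.$$

*Thus $\hat\mu_{\rm rev}$ is optimal among fixed designs on two permutations, and it gives at least half of the improvement given by any fixed design.*

*Proof.* Both statements are proved in Section 4.

### 2.3. Large samples

Let $p(a)=\mathbb P(V_1\ge a)$ be the acceptance probability from a state of weight $a$, and let $h(a)=\mathbb E[H(V_1)\mathbf 1\{V_1\ge a\}]$. Then $0<h\le p\le1$. Define

$$\sigma^2=\int\frac{2-p}{p}\,dm,\qquad\gamma=\int\frac{h}{p^2}\,dm .$$

For $D\ge1$, let $O_D(s,s')$ be the number of pairs $(i,j)\in\{1,\ldots,n\}^2$ such that $j$ comes between $1$ and $D$ steps after $i$ in both $s$ and $s'$. A sequence $(\pi_n)$ of fixed designs is *separated* if

$$\frac1n\sum_{s\ne s'}\pi_n(s)\pi_n(s')\,O_D(s,s')\longrightarrow0\quad\text{for every }D.$$

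**Theorem 2.3.** *Let $X_0\sim\Pi$, $f\in L^2(\Pi)$ and $\sigma^2<\infty$.*

(i) *We have $n\mathbb V\mathrm{ar}(\hat\mu_0)\to\sigma^2$ and $nc_n\to\gamma$. Hence fixed designs on $k$ permutations satisfy $\liminf n\mathbb V\mathrm{ar}(\pi_n\tilde\mu)\ge\gamma+(\sigma^2-\gamma)/k$.*

(ii) *If $(\pi_n)$ is separated, then*

$$n\mathbb V\mathrm{ar}(\pi_n\tilde\mu)-\gamma-|\pi_n|^2(\sigma^2-\gamma)\longrightarrow0.$$

*When $\sigma^2>\mathrm{Var}_\Pi f$, no other sequence of fixed designs has this property. The uniform distributions on $\mathcal S$ are separated, and for each $k$ there are separated designs with equal weights on $k$ permutations.*

(iii) *If $\pi_n$ is uniform on the $n$ cyclic shifts, then $n\mathbb V\mathrm{ar}(\pi_n\tilde\mu)\to\sigma^2$.*

*Proof.* Deferred to Section 4.

**Remark 2.1.**

(i) The expression for $\sigma^2$ is the usual spectral formula. That the spectrum of the IMH kernel is described by the rejection probabilities is due to Liu (1996) and Smith and Tierney (1996). Deligiannidis and Lee (2018) characterize the functions for which $\sigma^2<\infty$.

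(ii) It is elementary that $k$ independent uniform permutations achieve a fraction $1-1/k$ of the improvement given by all of $\mathcal S$. The content of Theorem 2.3 is that no choice of $k$ fixed permutations is asymptotically better, even one tailored to $\Pi$, $Q$ and $f$.

(iii) Our proofs use the fact that $U_i$ travels with $Y_i$. Except in the first example of Section 3.3, we make no claim about schemes in which the uniforms are redrawn for each run or integrated out.

## 3. Variance Reduction via Sorting

### 3.1. The ruler order

For one adaptive permutation, Lemma 2.1 and Theorem 2.1 give

$$n^2\,\mathbb V\mathrm{ar}(\tilde\mu(s))=\int\mathbb E\Big[\sum_{i=0}^nG_i^s(a)^2\Big]m(da).\tag{3.1}$$

We would therefore like the $r$ largest thresholds to be evenly spaced, for all $r$ simultaneously. This is a discrete relative of the problem of de Bruijn and Erdős (1949) on sequences of points on a circle. We use repeated halving, as in the van der Corput sequence.

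List the times $t=2,\ldots,n$ in decreasing order of the largest power of two dividing $t-1$, going from left to right in case of equality. Put $t=1$ at the end. For $n=8$ the list is $5,3,7,2,4,6,8,1$. The *ruler order* places the pair with the $r$th largest threshold at the $r$th time of the list, ties being broken by the index. It uses only the ranks of the thresholds, so $\omega$ is needed only up to a constant. Let $\hat\mu_R$ be the estimator from this single run.

Let $\kappa$ be the piecewise linear function on $(0,1]$ that interpolates $1/x$ at $x=1,1/2,1/4,1/8,\ldots$. Let $\kappa_0$ be the one that interpolates $1/x$ at $x=1,1/2,1/3,1/4,\ldots$.

**Theorem 3.1.** *Let $X_0\sim\Pi$ and $f\in L^2(\Pi)$. The estimator $\hat\mu_R$ is unbiased, and the following statements hold.*

(i) *If $n$ is a power of two, then $\mathbb V\mathrm{ar}(\hat\mu_R)\le\mathbb V\mathrm{ar}(\hat\mu_0)$.*

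(ii) *If $\sigma^2<\infty$ then, as $n\to\infty$ through all integers,*

$$n\mathbb V\mathrm{ar}(\hat\mu_R)\longrightarrow\int\kappa(p)\,dm\le\frac9{16}(\sigma^2+\mathrm{Var}_\Pi f).$$

(iii) *Every sequence $(s_n)$ of adaptive permutations satisfies*

$$\liminf_{n\to\infty}n\mathbb V\mathrm{ar}(\tilde\mu(s_n))\ge\int\kappa_0(p)\,dm\ge\frac12(\sigma^2+\mathrm{Var}_\Pi f).$$

*If $\omega\le2$, the integrals in* (ii) *and* (iii) *coincide, so the ruler order is asymptotically optimal among adaptive permutations for every $f$. No choice of adaptive permutations satisfies the bound in* (ii) *for all $\Pi$, $Q$ and $f$ with a constant smaller than $9/16$.*

*Proof.* Deferred to Section 4.

**Remark 3.1.**

(i) When $\sigma^2$ is large compared with $\mathrm{Var}_\Pi f$, sorting removes roughly $44\%$ to $50\%$ of the asymptotic variance. The gain comes from making the holding times nearly deterministic. Douc and Robert (2011) reduce the same source of noise by Rao-Blackwellization, and Owen and Tribble (2005) use evenly distributed driving sequences. Here the driving variables stay as they are and only their order changes.

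(ii) One can move $t=1$ to the head of the list. This changes the number of cuts at each level by at most one, so the limit in Theorem 3.1 (ii) is unchanged, although (i) is no longer guaranteed. The run then begins with the proposal selected by Shin, Pang and Jun (2026). If $\omega\le M$, that proposal is accepted from every initial state as soon as $V^*\ge M$, an event of probability $1-(1-1/M)^n$. From any initial state, the law of the whole path $(X_1^s,\ldots,X_n^s)$ is thus within $(1-1/M)^n$ in total variation of its law under $X_0\sim\Pi$.

### 3.2. A limit to the improvement

Atchadé and Perron (2005, Theorem 3.1) give $\mathrm{Var}_Q[\omega(f-\Pi(f))]$, the asymptotic variance of importance sampling, as a lower bound for their Rao-Blackwellized estimators. Reordering alone, with any number of adaptive runs, obeys a stronger bound.

**Theorem 3.2.** *Let $X_0\sim\Pi$, $f\in L^2(\Pi)$ and $\bar f=f-\Pi(f)$. For every $n$ and every adaptive design,*

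$$\mathbb V\mathrm{ar}(\pi\tilde\mu)\ge\int\frac{a}{n+a}\,m(da).$$

*Consequently, for any sequence of adaptive designs,*

$$\liminf_{n\to\infty}n\mathbb V\mathrm{ar}(\pi_n\tilde\mu)\ge\int a\,m(da)=\mathrm{Var}_Q(\omega\bar f)+\int_{\{H>0\}}H(v)\,\Pi_v(\bar f)^2\,dv .$$

*Proof.* Deferred to Section 4.

### 3.3. Examples

*A truncated proposal distribution.* Let $\Pi=Q(\,\cdot\mid A)$ with $Q(A)=q\in(0,1)$, and let $\mathrm{Var}_\Pi f=1$. Then $m$ is the unit mass at $1/q$, where $p=h=q$. Hence $\sigma^2=(2-q)/q$ and $\gamma=1/q$. The best asymptotic variance from $k$ fixed permutations is

$$\frac1q+\frac{1-q}{kq}.$$

A proposal is accepted here exactly when it lies in $A$, so the same bound holds if the uniforms are redrawn or integrated out. The ruler order gives $\kappa(q)$. When $q$ is a power of $1/2$, one sorted run is asymptotically as good as the average of all $n!$ runs.

*The mean of a Beta distribution.* Let $Q=\mathcal U(0,1)$, $\omega(x)=2x$ and $f(x)=x$. The measure $m$ is carried by $(0,2]$. In terms of $z=a/2$,

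$$H=z^2,\qquad p=1-\frac z2,\qquad h=\frac{4-z^3}{6},\qquad dm=\frac29z^3\,dz .$$

Table 1 gives the resulting integrals. One sorted run is asymptotically better than any four fixed permutations.

Table 1. Limits of $n$ times the variance in the Beta example, computed from the formulas above.

| Orders used | Limit | Improvement over $\hat\mu_0$ (%) |
|---|---|---|
| Original order, or the $n$ cyclic shifts | 0.1328 | 0 |
| Original and reversed orders | 0.1118 | 15.8 |
| Best four fixed permutations | 0.1013 | 23.7 |
| Ruler order, one run | 0.1000 | 24.7 |
| All $n!$ permutations | 0.0908 | 31.6 |
| Bound of Theorem 3.2 | 0.0889 | 33.0 |

## 4. Proofs of the Results

We write $\lambda=1-p$, with the convention $0^0=1$.

**Proof of Lemma 2.1.** Given $Y_i=y$ with $\omega(y)>0$, $V_i$ has density $\omega(y)/v^2$ on $[\omega(y),\infty)$. On $\{V_i>0\}$, the joint law of $(Y_i,V_i)$ is therefore $\mathbf 1\{\omega(y)\le v\}\,\Pi(dy)\,v^{-2}dv$. This gives (i).

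Given $V$, the permutation $s$ is constant and $X_0,Y_1,\ldots,Y_n$ are independent. By (i), a step with threshold $v>0$ has transition operator $P_v$, which preserves $\Pi$. A step with threshold $0$ leaves the state unchanged, since $\Pi(\omega=0)=0$. This gives (ii). $\square$

**Proof of Theorem 2.1.** All probabilities in this proof are conditional on $V$. By Lemma 2.1, we may assume that the positive thresholds are distinct and that $H(V_i)>0$ whenever $V_i>0$.

*Reduction to records.* Fix a time $t$ and let $A=\{L_t^s(a):a>0\}$. These are the *records*: the indices among $s(0),\ldots,s(t)$ whose threshold is positive and exceeds all later thresholds up to time $t$. They include $0$ and occur in decreasing order of threshold. The index $L_t^s(a)$ is the record with the smallest threshold that is at least $a$.

An index lying between two consecutive records has a smaller threshold than the later of the two. Only zero thresholds follow the last record. Since $\omega(Y_j)\le V_j$, the inequality $V_j\le V_i$ implies

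$$\phi_i\circ\phi_j=\phi_i,\qquad\text{and}\qquad \omega(\phi_j(x))\le V_i\iff\omega(x)\le V_i .$$

By the first relation, $X_t^s$ is obtained from $X_0$ by applying only the maps $\phi_i$ with $i\in A\setminus\{0\}$. By the second, such an $i$ is accepted in this shortened run if and only if it is accepted in the full run.

*The covariance of two states.* Let $B$ be the set of records of $s'$ at a time $u$. Enumerate $A\cup B$ as $i_0=0,i_1,\ldots,i_J$, with thresholds $\infty=v_0>v_1>\cdots>v_J>0$, and put $v_{J+1}=0$. Let $b_j=\theta_{i_j}(s,s')$ if $i_j\in A\cap B$, and $b_j=0$ otherwise.

Set $Z_0=X_0$. For $j\ge1$, let $Z_j=\phi_{i_j}(Z_{j-1})$ if $i_j\in A$, and $Z_j=Z_{j-1}$ otherwise. Define $Z'_j$ from $B$ in the same way. All these variables have law $\Pi$, and $(Z_J,Z'_J)=(X_t^s,X_u^{s'})$. We claim that, for $g,g'\in L^2(\Pi)$,

$$\mathbb C\mathrm{ov}(g(Z_j),g'(Z'_j))=\langle g,T_jg'\rangle,\qquad T_j=\sum_{l<j}b_l(P_{v_{l+1}}-P_{v_l})+b_j(I-P_{v_j}).\tag{4.1}$$

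For $j=0$ this is clear. Assume it for $j-1$ and condition on $(Z_{j-1},Z'_{j-1})$, which is independent of $Y_{i_j}\sim\Pi_{v_j}$. Taking conditional means applies $P_{v_j}$ to $g$, to $g'$, or to both. This orthogonal projection commutes with $T_{j-1}$, so in all three cases the covariance of the conditional means is $\langle g,P_{v_j}T_{j-1}g'\rangle$. By (2.1), $P_{v_j}T_{j-1}$ is the sum over $l<j$ in (4.1).

The conditional covariance vanishes unless $i_j\in A\cap B$ and both runs accept $Y_{i_j}$. In that case it equals $\mathrm{Cov}_{\Pi_{v_j}}(g,g')$. Its mean is thus

$$b_jH(v_j)\,\mathrm{Cov}_{\Pi_{v_j}}(g,g')=b_j\langle g,(I-P_{v_j})g'\rangle,$$

and (4.1) follows.

Taking $j=J$ and $g=g'=f$ gives the covariance $\sum_{l\le J}b_l\,m((v_{l+1},v_l])$. For $a\in(v_{l+1},v_l]$, at least one of $L_t^s(a)$ and $L_u^{s'}(a)$ equals $i_l$. Both do if and only if $i_l\in A\cap B$. Hence

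$$\mathbb C\mathrm{ov}(f(X_t^s),f(X_u^{s'}))=\int\sum_i\theta_i(s,s')\,\mathbf 1\{L_t^s(a)=L_u^{s'}(a)=i\}\,m(da).$$

Summing over $t$ and $u$ proves (2.2).

*The bounds on $\theta_i$.* By Lemma 2.1, each run accepts $Y_i$ with probability $H(V_i)$. So $\theta_i\le1$, with equality when $s'=s$.

Now let $t$ and $u$ be the times at which $i$ occurs in $s$ and $s'$. Then $i=i_J$ and $J\ge1$. For $g=\mathbf 1\{\omega\le V_i\}$ we have $P_{V_i}g=g$, and $\langle g,P_vg\rangle=H(V_i)^2/H(v)$ for $v\ge V_i$. Both runs accept $Y_i$ with probability

$$\mathbb E[g(Z_{J-1})g(Z'_{J-1})]=H(V_i)^2+\langle g,T_{J-1}g\rangle .$$

Therefore

$$\theta_i(s,s')=H(V_i)\Big\{1+\sum_{l=0}^{J-1}b_l\Big(\frac1{H(v_{l+1})}-\frac1{H(v_l)}\Big)\Big\}.\tag{4.2}$$

All terms are nonnegative and $b_0=1$. Keeping only $l=0$, we get

$$\theta_i\ge H(V_i)/H(v_1)\ge H(V_i)/H(V^*).$$

If $s'=\bar s$, the sets $\{s(1),\ldots,s(t)\}$ and $\{\bar s(1),\ldots,\bar s(u)\}$ meet only in $i$ and cover $\{1,\ldots,n\}$. The first fact gives $b_l=0$ for $0<l<J$, and the second gives $v_1=V^*$. Both inequalities are then equalities. $\square$

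**Proof of Theorem 2.2 and Corollary 2.1.** The conditional means given $V$ are constant, so the covariance is the expectation of the conditional covariance. It is nonnegative by (2.2). It suffices to show that, for each $a$, the expected integrand in (2.2) is smallest when $s'=\bar s$.

Let $r_s(i)=n-s^{-1}(i)$ be the number of indices that follow $i$ in $s$. For $d\le r_s(i)$, let $N_d^s(i)$ be the set of the first $d$ of them. Then

$$G_0^s(a)=\sum_{d=1}^n\mathbf 1\{V_j<a\text{ for all }j\in N_d^s(0)\},$$

$$G_i^s(a)=\mathbf 1\{V_i\ge a\}\sum_{d=0}^{r_s(i)}\mathbf 1\{V_j<a\text{ for all }j\in N_d^s(i)\},\qquad i\ge1.\tag{4.3}$$

For $i=0$ we obtain

$$\mathbb E[G_0^sG_0^{s'}]=\sum_{d,d'=1}^n\lambda(a)^{|N_d^s(0)\cup N_{d'}^{s'}(0)|}\ge\sum_{d,d'=1}^n\lambda(a)^{\min(n,d+d')},$$

with equality when $s'=\bar s$.

For the other terms define, for $0\le j\le n-1$,

$$\psi(j)=\mathbb E\Big[\frac{H(V_1)}{H(V^*)}\,\mathbf 1\{V_1\ge a,\ V_2<a,\ldots,V_{j+1}<a\}\Big].$$

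This sequence is nonnegative and nonincreasing. By (2.3), (4.3) and exchangeability,

$$\begin{aligned}\sum_{i=1}^n\mathbb E[\theta_iG_i^sG_i^{s'}]&\ge\sum_{i=1}^n\sum_{d=0}^{r_s(i)}\sum_{d'=0}^{r_{s'}(i)}\psi\big(|N_d^s(i)\cup N_{d'}^{s'}(i)|\big)\\&\ge\sum_{d+d'\le n-1}(n-d-d')\,\psi(d+d').\end{aligned}$$

For the second line, note that $n-d$ indices have $r_s(i)\ge d$ and $n-d'$ have $r_{s'}(i)\ge d'$. At least $n-d-d'$ indices thus have both properties.

When $s'=\bar s$, the first line is an equality by (2.3). So is the second, because $r_s(i)+r_{\bar s}(i)=n-1$ and the sets $N_d^s(i)$ and $N_{d'}^{\bar s}(i)$ are disjoint. This proves the covariance inequality.

Expanding $\mathbb V\mathrm{ar}(\pi\tilde\mu)$ now gives (2.4). The corollary follows from $|\pi|^2\ge1/k$, $c_n\le\mathbb V\mathrm{ar}(\hat\mu_0)$ and $\mathbb V\mathrm{ar}(\hat\mu_{\rm rev})=\{\mathbb V\mathrm{ar}(\hat\mu_0)+c_n\}/2$. $\square$

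**Proof of Theorem 2.3.** For fixed $s$ and $s'$, put $e_i(a)=\mathbb E[\theta_iG_i^s(a)G_i^{s'}(a)]$. Then

$$C_n(s,s'):=n\,\mathbb C\mathrm{ov}(\tilde\mu(s),\tilde\mu(s'))=\frac1n\sum_{i=0}^n\int e_i\,dm .$$

Below, each $o(1)$ is uniform in $s$ and $s'$ once the other parameters are fixed.

Let $\Gamma$ be geometric on $\{1,2,\ldots\}$ with parameter $p=p(a)$, so that $\mathbb E\Gamma=1/p$ and $\mathbb E\Gamma^2=(2-p)/p^2$. For $i\ge1$ and given $V_i\ge a$, $G_i^s(a)$ has the law of $\min(\Gamma,r_s(i)+1)$. By the Cauchy-Schwarz inequality, $e_i\le(2-p)/p$. Similarly, $e_0/n\le\mathbb E[\min(\Gamma,n)^2]/n$, which is at most $1/p$ and tends to zero. By dominated convergence, the index $0$ contributes $o(1)$ to $C_n$.

When $s=s'$ we have $e_i=p\,\mathbb E[\min(\Gamma,r_s(i)+1)^2]$ for $i\ge1$. Dominated convergence then gives $n\mathbb V\mathrm{ar}(\hat\mu_0)\to\sigma^2$.

Given $D$, call $i\ge1$ *interior* if it has at least $D$ predecessors and $D$ successors in $\{1,\ldots,n\}$, in both $s$ and $s'$. All but at most $4D$ indices are interior.

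*An upper estimate.* Let $i$ be interior and belong to none of the pairs counted by $O_D(s,s')$. All but at most $2O_D+4D$ indices are of this kind. Fix $y$ with $H(y)>0$. Let $F$ be the event that, in each of the two orders, one of the $D$ nearest predecessors of $i$ has threshold at least $y$. Then $\mathbb P(F^c)\le2\lambda(y)^D$.

We claim that $\theta_i\le H(V_i)/H(y)$ on $F$. Consider a term $l<J$ of (4.2) with $v_{l+1}<y$, and pick a level $a'$ with $v_{l+1}<a'\le\min(v_l,y)$. Then $V_i<a'\le y$. On $F$, the indices $L_t^s(a')$ and $L_u^{s'}(a')$ therefore lie among the $D$ nearest predecessors of $i$ in $s$ and in $s'$, respectively. These two sets are disjoint, so $b_l=0$. Only the terms with $v_{l+1}\ge y$ remain. Bounding their $b_l$ by $1$ and telescoping proves the claim.

Now truncate $G_i^s$ and $G_i^{s'}$ at $D+1$. Given $V_i$, the truncated variables depend on disjoint sets of thresholds and are independent. Since $\mathbb E(\Gamma-D-1)_+^2=\lambda^{D+1}\mathbb E\Gamma^2$, the Cauchy-Schwarz inequality shows that the truncation changes $e_i$ by at most $2p\lambda^{(D+1)/2}\mathbb E\Gamma^2$. Hence

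$$e_i(a)\le\frac{h(a)}{H(y)p(a)^2}+2(D+1)^2\lambda(y)^D+2\lambda(a)^{(D+1)/2}\,\frac{2-p(a)}{p(a)}.$$

Given $\varepsilon>0$, we can choose $y$ and then $D$ so that the $m$-integral of the right side is at most $\gamma+\varepsilon$. Using $\int e_i\,dm\le\sigma^2$ for the remaining indices $i\ge1$, we get

$$C_n(s,s')\le\gamma+\varepsilon+2\sigma^2\,O_D(s,s')/n+o(1).\tag{4.4}$$

*A lower estimate.* Let $D$ be arbitrary. By $\theta_i\ge H(V_i)$ and (4.3),

$$e_i\ge h\sum_{d=0}^{r_s(i)}\sum_{d'=0}^{r_{s'}(i)}\lambda^{|N_d^s(i)\cup N_{d'}^{s'}(i)|}.$$

Replacing each exponent by $d+d'$ leaves at least $(h/p^2)(1-\lambda^{r_s(i)+1}-\lambda^{r_{s'}(i)+1})$. Averaged over $i$ and integrated, this is $\gamma-o(1)$.

If $i$ is interior and is the first member of a pair counted by $O_D$, the replacement has discarded at least $hp\lambda^{2D-1}$ from the term $d=d'=D$. There are at least $O_D/D-4D$ such indices. Thus

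$$C_n(s,s')\ge\gamma+\delta_D\,O_D(s,s')/n-o(1),\qquad\delta_D=\frac1D\int hp\lambda^{2D-1}dm.\tag{4.5}$$

Since $\sigma^2-\mathrm{Var}_\Pi f=2\int(\lambda/p)\,dm$, we have $\delta_D>0$ whenever $\sigma^2>\mathrm{Var}_\Pi f$.

(i) As $O_D(s,\bar s)=0$, (4.4) and (4.5) give $nc_n\to\gamma$. The lower bound for $k$ permutations follows from (2.4).

(ii) Insert (4.4) and (4.5) in

$$n\mathbb V\mathrm{ar}(\pi_n\tilde\mu)=|\pi_n|^2\,n\mathbb V\mathrm{ar}(\hat\mu_0)+\sum_{s\ne s'}\pi_n(s)\pi_n(s')\,C_n(s,s').$$

This gives the limit and its converse.

For any $s$, at most $nD$ pairs $(i,j)$ have $j$ within $D$ steps after $i$. Each has the same property in a uniform $s'$ with probability at most $D/(n-1)$. So $\mathbb EO_D(s,s')\le2D^2$ for $n\ge2$, and the uniform designs are separated.

For independent uniform $s_1,\ldots,s_k$, the sum $\sum_D2^{-D}\sum_{j\ne l}O_D(s_j,s_l)$ has mean at most $12k^2$. Some realization therefore has $O_D(s_j,s_l)\le12k^22^D$ for all $D$ and all $j\ne l$. These permutations are distinct for large $n$, because $O_1(s,s)=n-1$. Equal weights on them give separated designs.

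(iii) Let $s$ and $s'$ be cyclic shifts and let $i$ be interior. Its $D$ nearest predecessors and successors are the same in both runs, and come in the same order. Suppose that one of these predecessors has threshold at least $y$. Given $V$, both runs accept it with probability at least $1-2(1-H(y))$, and they then take the same decision on $Y_i$. If also $V_i\ge a$ and $H(a)>0$, it follows that $\theta_i\ge1-2(1-H(y))/H(a)$. By independence of the thresholds,

$$e_i(a)\ge(1-\lambda(y)^D)\Big(1-\frac{2(1-H(y))}{H(a)}\Big)_+\,p(a)\,\mathbb E[\min(\Gamma,D+1)^2].$$

Integrate, and let $n$, then $D$, then $y$ tend to infinity. Monotone convergence gives $\liminf n\mathbb V\mathrm{ar}(\pi_n\tilde\mu)\ge\sigma^2$. The matching upper bound follows from $\mathbb V\mathrm{ar}(\pi_n\tilde\mu)\le\mathbb V\mathrm{ar}(\hat\mu_0)$. $\square$

**Proof of Theorem 3.1.** Unbiasedness follows from Lemma 2.1. Fix $a$, write $p=p(a)$, and let $R\sim\mathrm{Bin}(n,p)$ be the number of $i\ge1$ with $V_i\ge a$.

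Cut $\{1,\ldots,n\}$ just before each of the first $r$ times of the list, and let $B_n(r)$ be the sum of the squared lengths of the pieces. For the ruler order, $\sum_iG_i^s(a)^2=B_n(R)$. We have $B_n(0)=n^2$ and $B_n(n)=n$.

For $1\le r\le n-1$, let $t$ be the $r$th time of the list and let $\ell$ be the largest power of two dividing $t-1$. Every cut follows a multiple of $\ell$, and every positive multiple of $2\ell$ below $n$ is followed by a cut. There are $r+1$ pieces. All but the last have length $\ell$ or $2\ell$, and the last has length at most $2\ell$. In particular,

$$r\ell<n\le2\ell(r+1).\tag{4.6}$$

Summing $x^2=3\ell x-2\ell^2+(x-\ell)(x-2\ell)$ over the lengths gives

$$B_n(r)=3\ell n-2\ell^2(r+1)+\eta,\qquad|\eta|\le2\ell^2.\tag{4.7}$$

If $n$ is a power of two, the last piece also has length $\ell$ or $2\ell$, and $\eta=0$.

(i) By (3.1), it is enough to compare the two orders given $R=r$. For $r=n$ both give $n$, so assume $r\le n-1$.

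If $x$ is a part of a uniformly chosen composition of $n$ into $q$ positive parts, then $\mathbb Ex=n/q$ and $\mathbb E[x(x+1)]=2n(n+1)/\{q(q+1)\}$. The mean sum of squares of the parts is therefore

$$\beta(q)=\frac{n(2n+1-q)}{q+1},$$

which decreases in $q$. In the original order, the times with threshold at least $a$ form a uniform subset of size $r$. They yield a uniform composition into $r$ parts if time $1$ is in the subset, and into $r+1$ parts if it is not. So it suffices to show that $B_n(r)\le\beta(q)$ for $q=r+1$.

If $q\le2$ or $\ell=1$, the pieces of the ruler order differ in length by at most one. They then minimize the sum of squares among all compositions into $q$ parts. Otherwise $3\le q\le n/2$, and

$$B_n(r)=3\ell n-2\ell^2q\le\frac{9n^2}{8q}\le\frac{3n^2}{2(q+1)}\le\beta(q).$$

(ii) For $\ell$ a power of two, $\kappa(x)=3\ell-2\ell^2x$ on $[1/(2\ell),1/\ell]$. Suppose that $r/n\to p$ with $1\le r\le n-1$. By (4.6), $\ell$ stays bounded, and any value it takes infinitely often satisfies $1/(2\ell)\le p\le1/\ell$. Then (4.7) gives $B_n(r)/n\to\kappa(p)$. Since also $B_n(n)/n=\kappa(1)$, we conclude that $B_n(R)/n\to\kappa(p)$ in probability.

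Bounding each length by the largest one and using (4.6), we have $B_n(r)/n\le4n/(r+1)$ for all $r$. For the binomial law,

$$\mathbb E\frac n{R+1}\le\frac1p,\qquad\mathbb E\frac{n^2}{(R+1)(R+2)}\le\frac1{p^2}.$$

Thus $B_n(R)/n$ is bounded in $L^2$. Its mean tends to $\kappa(p)$ and is at most $4/p$. Dominated convergence in (3.1) gives the limit. The bound follows from

$$x\kappa(x)=3\ell x-2(\ell x)^2\le\frac98,\qquad\int\frac{dm}p=\frac12(\sigma^2+\mathrm{Var}_\Pi f).$$

(iii) Let $j=\lfloor1/p\rfloor$. Every integer $x$ satisfies $(x-j)(x-j-1)\ge0$, and any order produces at most $R+1$ nonempty pieces. Hence

$$\frac1n\,\mathbb E\sum_iG_i^{s_n}(a)^2\ge2j+1-j(j+1)\Big(p+\frac1n\Big)\longrightarrow\kappa_0(p).$$

Fatou's lemma in (3.1) gives the first inequality. The convexity of $1/x$ gives the second.

If $\omega\le2$, then $m$ is carried by $(0,2]$. There $p\ge p(2)=1/2$, so $\sigma^2<\infty$ and $\kappa(p)=\kappa_0(p)$.

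Finally, take $\Pi=Q(\,\cdot\mid A)$ with $Q(A)=3/4$, and $\mathrm{Var}_\Pi f>0$. Then $p=3/4$ $m$-almost everywhere, and $\kappa_0(3/4)=(9/8)(4/3)$. The lower bound $\int\kappa_0(p)\,dm$ equals $(9/16)(\sigma^2+\mathrm{Var}_\Pi f)$, so the constant cannot be reduced. $\square$

**Proof of Theorem 3.2.** Put $\bar G_i(a)=\sum_s\pi(s)G_i^s(a)$, so that $\sum_i\bar G_i(a)=n$. By Theorem 2.1, the bound $\theta_i\ge H(V_i)$ and the Cauchy-Schwarz inequality,

$$\mathbb V\mathrm{ar}(\pi\tilde\mu\mid V)\ge\frac1{n^2}\int\sum_{i:V_i\ge a}H(V_i)\bar G_i(a)^2\,m(da)\ge\int\Big(\sum_{i:V_i\ge a}\frac1{H(V_i)}\Big)^{-1}m(da).$$

The last sum includes $i=0$. By Lemma 2.1 (i), its mean is at most $1+n\int_a^\infty v^{-2}dv=1+n/a$. Jensen's inequality gives the first assertion, and monotone convergence gives the limit $\int a\,m(da)$. Lastly,

$$\int a\,m(da)=\int_0^\infty m((v,\infty))\,dv=\int_0^\infty\|P_v\bar f\|^2dv,$$

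and $\|P_v\bar f\|^2=\Pi(\bar f^2\mathbf 1\{\omega>v\})+H(v)\Pi_v(\bar f)^2$. The first term integrates to $\Pi(\omega\bar f^2)=\mathrm{Var}_Q(\omega\bar f)$. $\square$
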